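\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\dBE}{\dim_{\mathrm{BE}}}

\title{The Minimax Regret of Online RLHF with Low Bellman Eluder Dimension,\\ with and without Function Class Completion}
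\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With per-step rewards, a Bellman-complete function class of low Bellman eluder (BE) dimension can be learned with $\widetilde O(\sqrt T)$ regret. Feng and Fu state a bound of this form for online reinforcement learning from human feedback (RLHF), with the complexity of the class measured after it has been \emph{completed} by mixtures. We determine what is possible without that step. For known transitions, any fixed horizon $H$, and polylogarithmic BE dimension and log-bracketing number, the minimax regret is $\widetilde\Theta(T^{(H+1)/(H+2)})$. The lower bound holds with deterministic transitions and exact Bellman completeness, and it is nearly linear for $T\le 2^H$. If the completed class also has low BE dimension, our algorithm has $\widetilde O(\sqrt T)$ regret for fixed $H$ and pays only for the bracketing number of the original class. It follows that completion can raise the BE dimension from $O(\log^2T)$ to a power of $T$. For scalar outcome feedback, the minimax regret is $\widetilde\Theta(T^{H/(H+1)})$.
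\end{abstract}

\section{Introduction}
The Bellman eluder (BE) dimension~\cite{JLM} is a standard measure of how hard it is to explore with a class of action value functions. It is defined one step at a time, which suits a learner that sees a reward after every action. In RLHF the learner sees only a noisy comparison of two whole trajectories, and it is not clear how much a stepwise condition is worth.

Feng and Fu~\cite{FF} brought the BE dimension to this setting. For Thompson sampling with known transitions they state a Bayesian regret bound $O(H\sqrt{dT\beta})$. Here the dimension $d$ and the log-bracketing term $\beta$ belong to a \emph{completion} $\Gc$ of the given class $\Fc$, which contains all priors and posteriors over $\Fc$. They point out that this can make the bound linear in $T$ even for finite $\Fc$, and they ask whether tractable classes stay tractable after completion. The natural improvement would be to replace $\Gc$ by $\Fc$. In this work we find how far that replacement can go, for any algorithm. Our contributions are as follows.

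First, we show that the completion \emph{cannot be removed from the dimension}. We construct realizable, Bellman-complete classes of BE dimension $O((H+\log T)^2)$ on which every algorithm has regret $\Omega(T^{(H+1)/(H+2)}/(H+\log T))$.

Second, we \emph{match this exponent for every $H$}. Our algorithm allows stochastic transitions and arbitrarily many actions, and it does not need Bellman completeness. In terms of accuracy, each step of the horizon costs one more factor of $1/\epsilon$.

Third, we show that for fixed $H$ the completion \emph{can be removed from the bracketing number}. If the convex hull of $\Fc$ has low BE dimension, the same algorithm has $\widetilde O(\sqrt T)$ regret, however large the bracketing number of the hull. Together with the lower bound, this proves that completion does not preserve low BE dimension.

The arguments also cover scalar outcome feedback. For fixed $H$ and a Bellman-complete class of polylogarithmic complexity, the resulting rates are these, up to logarithmic factors.
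\begin{center}
\begin{tabular}{lll}
\toprule
Feedback & Regret & Reference\\
\midrule
Per-step rewards & $T^{1/2}$ & \cite{JLM}\\
Total reward of a trajectory & $T^{H/(H+1)}$, tight & Theorem~\ref{thm:outcome}\\
Comparison of two trajectories & $T^{(H+1)/(H+2)}$, tight & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\
Comparison, completion of low BE dimension & $T^{1/2}$ & Theorem~\ref{thm:convex}\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related works}
{\bf RLHF with general function approximation.} The $\sqrt T$ bounds of~\cite{XChen,WS}, and the recent bandit bound of~\cite{BAC}, assume low eluder dimension for a class of functions on \emph{pairs} of trajectories or arms. Wang, Liu and Jin~\cite{WLJ} obtain polynomial sample complexity under low BE dimension when individual state-action pairs can be compared. They also observe that adding constant shifts to a class of eluder dimension $d$ gives dimension $O(Hd^{3/2}/\epsilon)$. The first part of our Lemma~\ref{lem:core} is a gap-sensitive relative of that observation. Our lower bound concerns uncompleted classes, so it does not contradict the theorem of~\cite{FF}. It does show that a proof of that theorem must make essential use of the completion. We do not rely on their theorem.

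{\bf Lower bounds for trajectory feedback.} The closest result is due to Chen, Jia, Rakhlin and Xie~\cite{CJRX}. They show that outcome feedback requires $e^{\Omega(d)}$ episodes in a two-step problem whose \emph{rewards} are $d$-dimensional generalized linear functions. Our hypothesis concerns a product class of \emph{action values}, as in~\cite{JLM,FF}. By Theorem~\ref{thm:outcome}, no such two-step example exists under this hypothesis, so the hardness has to be built up along the horizon. We are not aware of an earlier determination of the regret exponent in this setting. The offline problem is studied in~\cite{Zhan,RX}.

{\bf Techniques.} The lower bound uses potential-based shaping~\cite{NHR}, a tree with nearly orthogonal labels as in~\cite{DKWY}, the determinant bound for linear classes~\cite{RVR}, and the usual bandit change of measure~\cite{ACFS}. Cancelling the informative part of one reward against another is also the idea behind~\cite{CJRX}. The algorithm follows the reduction from decisions to online regression~\cite{FR,FKQR}, with a form of inverse gap weighting~\cite{AL}. Greedy selection of informative actions with $\sqrt d$ error amplification appears in~\cite{DLMW}.

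\section{Preliminary}
{\bf Notation.} Let $[n]=\{1,\dots,n\}$. The symbols $O$ and $\Omega$ hide absolute constants, and $\log$ is the natural logarithm. Throughout, $T\ge2$, and $d\geq 1$ is an integer.

{\bf Markov decision processes (MDP).} An episode has $H$ steps and starts from a fixed state $s_1$. The state sets $\mathcal S_h$ and the action set $\mathcal A$ are finite, but their sizes never enter the bounds. As in the main setting of~\cite{FF}, the transition kernel $P$ is known. A reward $r=(r_h)_{h\in[H]}$ takes values in $[0,1]$, and $r(\tau)=\sum_hr_h(s_h,a_h)$ for a trajectory $\tau$. We write $Q^r,V^r$ for the optimal value functions under $r$, and
\[
(\Tc^r_hf)(s,a)=r_h(s,a)+\Eb_{s'\sim P_h(\cdot|s,a)}\max_{a'}f(s',a').
\]

{\bf Reinforcement learning from human feedback (RLHF).} The true reward $r^*$ lies in a set $\Rc$ of candidates. In episode $t$ the learner runs policies $\pi_t^0,\pi_t^1$ and obtains independent trajectories $\tau_t^0,\tau_t^1$. It then sees $y_t\in\{0,1\}$ with mean $\Phi(r^*(\tau_t^0)-r^*(\tau_t^1))$, where $\Phi:\mathbb R\to[0,1]$ is a known increasing, differentiable link. Writing $V^*_1,V^\pi_1$ for values at $s_1$ under $r^*$,
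\[
\Reg(T)=\sum_{t=1}^T\big(2V_1^*-V_1^{\pi_t^0}-V_1^{\pi_t^1}\big).
\]
\begin{assumption}[Link]\label{as:link}
$\Phi'\ge1/\kappa$ on $[-H,H]$. (This forces $\kappa\ge1$.)
\end{assumption}

\subsection{Function approximation}
The learner has a class $\Fc=\Fc_1\times\dots\times\Fc_H$, where $\Fc_h$ consists of functions $\mathcal S_h\times\mathcal A\to[0,H-h+1]$. Put $\Fc_{H+1}=\{0\}$.
\begin{assumption}[Realizability]\label{as:real}
$Q^r\in\Fc$ for every $r\in\Rc$.
\end{assumption}
\begin{assumption}[Bellman completeness]\label{as:comp}
$\Tc_h^r\Fc_{h+1}\subseteq\Fc_h$ for every $r\in\Rc$ and $h\in[H]$.
\end{assumption}
Let $N$ be the least integer such that each $\Fc_h$ is covered by $N$ brackets $\{f:l\le f\le u\}$ with $\|u-l\|_\infty\le1/(4HT)$. In particular $N\le\max_h|\Fc_h|$. Set
\[
\beta=\kappa^2H\log(eN).
\]
If a distribution over functions is identified with its mean and all priors are allowed, the completed class of~\cite[Section 3.1]{FF} is convex. Accordingly, we call any product $\Gc\supseteq\Fc$ of convex classes a \emph{completion} of $\Fc$.

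\subsection{Bellman eluder dimension}
\begin{definition}[\cite{JLM}]
Let $\mathcal E$ be a class of functions and $\Pi$ a family of distributions. Then $\dim_{\mathrm{DE}}(\mathcal E,\Pi,\epsilon)$ is the largest $n$ for which there are $\epsilon'\ge\epsilon$, $\nu_1,\dots,\nu_n\in\Pi$ and $g_1,\dots,g_n\in\mathcal E$ with
\begin{equation}\label{eq:eluder}
\sum_{i<j}(\Eb_{\nu_i}g_j)^2\le\epsilon'^2\quad\text{and}\quad|\Eb_{\nu_j}g_j|>\epsilon'\qquad\text{for all }j\in[n].
\end{equation}
The BE dimension is $\dBE(\Fc,\Pi,\epsilon)=\sup_{r\in\Rc}\max_h\dim_{\mathrm{DE}}(\Fc_h-\Tc_h^r\Fc_{h+1},\Pi_h,\epsilon)$.
\end{definition}
Thus the Bellman operator is always that of an MDP which may generate the data. We use the same two families as~\cite{JLM,FF}. The family $\Pi_\Delta$ consists of point masses. The family $\Pi_\Fc$ consists of the laws of $(s_h,a_h)$ under greedy policies of members of $\Fc$, with a fixed rule for ties.

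Knowing $\Rc$ gives the learner no extra information. In each upper bound it may take $\Rc$ to be the set of all rewards that satisfy the hypotheses.

\section{Lower bound without completion}
\begin{theorem}[Regret lower bound]\label{thm:lower}
Suppose $\Phi(0)=1/2$ and $\Phi'\le1$, as for the Bradley--Terry--Luce link. Let $H\ge1$, $T\ge2$ and $L=H+\log T$. There are a deterministic kernel $P$, a finite set $\Rc$ and a finite class $\Fc$ such that:
\begin{enumerate}
\item[(1)] Assumptions~\ref{as:real} and~\ref{as:comp} hold, and $\log|\Fc_h|=O(L)$ for all $h$;
\item[(2)] $\dBE(\Fc,\Pi,\epsilon)=O(L^2)$ for both $\Pi\in\{\Pi_\Delta,\Pi_\Fc\}$ and all $\epsilon>0$;
\item[(3)] if $r^*$ is uniform on $\Rc$, every algorithm has
\[
\Eb[\Reg(T)]=\Omega\big(T^{\frac{H+1}{H+2}}/L\big).
\]
\end{enumerate}
\end{theorem}
For $T\le2^H$ the dimension is $O(H^2)$ and the regret is $\Omega(T/H)$. The Bradley--Terry--Luce link has $\kappa$ exponential in $H$, but that is not the cause. The theorem also applies to a link that is linear on $[-H,H]$ with $\kappa=O(H)$. Hence no bound $\mathrm{poly}(d,H,\kappa,\log N)\,T^{1-c}$ holds for any constant $c>0$.

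\subsection{Key ideas in proving Theorem~\ref{thm:lower}}
For $H=1$, consider $r^\theta(a)=(2\theta+\mathbf 1\{a=\theta\})/(3q)$ with $\theta,a\in[q]$. The difference of two such functions is within a factor of three of a constant, so the eluder dimension is bounded. Comparisons cancel the term $2\theta$ and leave a $q$-armed problem with gap $1/(3q)$. Taking $T=q^3$ gives regret of order $T^{2/3}$.

For general $H$ we hide one good path among about $q^H$, while keeping the gap near $1/q$. The constant shift is replaced by a potential on the states, which telescopes along every trajectory. The potentials are linear in a few features, and they must be nonzero wherever a Bellman residual would otherwise expose the good path.

The main obstacle is completeness. The class must contain the value functions of hybrids that use different candidates at different steps, and their potentials may cancel. We add side actions that make the maximum in every hybrid explicit. We then use arithmetic modulo $2$, $3$ and $q$ to show that cancellation contributes at most one term to any eluder sequence. The proof is in Appendix~\ref{app:lower}.

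\section{Core action sampling algorithm}
\subsection{Algorithm}
{\bf Planning MDP.} If the BE dimension is measured with $\Pi_\Delta$, the \emph{planning MDP} is the original MDP. Otherwise it is the following deterministic MDP. An action at step $h$ is the greedy decision rule $\pi_h$ of a member of $\Fc_h$. The state is the list $\pi_{1:h-1}$ of earlier rules. A reward $r$ induces the reward $\Eb_{\pi_{1:h}}r_h(s_h,a_h)$. A trajectory of this MDP is a policy of the original one.

{\bf Core actions.} Put $C=32\sqrt d$. Given a reference reward $\bar r$, let $\bar Q,\bar V$ be its optimal value functions in the planning MDP, and let $\gap_h(s,a)=\bar V_h(s)-\bar Q_h(s,a)\in[0,H]$.

\begin{definition}[Core]
A set $S$ of actions is an $\epsilon$-core at $(h,s)$ if it contains an action of zero gap and, for all $r\in\Rc$ and $c\in\mathbb R$,
\begin{equation}\label{eq:core}
|V^r_h(s)-\bar V_h(s)-c|\le C\epsilon+\max_{a\in S}\Big\{C\,|Q_h^r(s,a)-\bar Q_h(s,a)-c|-\gap_h(s,a)\Big\}.
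\end{equation}
\end{definition}

{\bf Regression.} For each $H$-tuple of brackets that contains $Q^r$ for some $r\in\Rc$, keep one such $r$. This gives a set $\Rc_0$ of size at most $N^H$. Define
\[
z_t(r)=r(\tau_t^0)-r(\tau_t^1),\qquad \Lc_t(r)=\int_0^{z_t(r)}(\Phi(u)-y_t)\,du.
\]

\begin{algorithm}[ht]
\caption{Core action sampling with parameters $\epsilon,\eta$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Let $\bar r^t$ be the mean of $\Rc_0$ under weights proportional to $\exp(-\kappa^{-1}\sum_{i<t}\Lc_i(r))$.
\STATE With reference reward $\bar r^t$, let $S_h(s)$ be a smallest $\epsilon$-core at each $(h,s)$ of the planning MDP.
\STATE Define a random policy $p_t$ as follows. Draw $U\in[0,H]$ with $\Pb(U\ge x)=\eta/(\eta+x)$ for $0\le x\le H$. At each $(h,s)$, act uniformly on $\{a\in S_h(s):\gap_h(s,a)\le U\}$.
\STATE Run two independent copies of $p_t$ and observe $\tau_t^0,\tau_t^1,y_t$.
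\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Computation.} Our results are statistical. We do not claim that Algorithm~\ref{alg} can be implemented efficiently.

\subsection{Theoretical guarantee}
\begin{theorem}[Regret without completion]\label{thm:upper}
Let Assumptions~\ref{as:link} and~\ref{as:real} hold, and let $\dBE(\Fc,\Pi,T^{-1/2})\le d$ for some $\Pi\in\{\Pi_\Delta,\Pi_\Fc\}$. With suitable $\epsilon,\eta$, Algorithm~\ref{alg} satisfies, for every $r^*\in\Rc$,
\[
\Eb[\Reg(T)]=O\Big((32\sqrt d)^H\,dH^2\log(HT)\;\beta^{\frac1{H+2}}\,T^{\frac{H+1}{H+2}}\Big).
\]
\end{theorem}
Fix $H$ and the link, and let $d$ and $\log N$ be polylogarithmic in $T$ and at least as large as in Theorem~\ref{thm:lower}. The two theorems then identify the minimax regret as $\widetilde\Theta(T^{(H+1)/(H+2)})$. The rate is the same for worst-case Bayesian regret, and the same with or without Bellman completeness.

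\begin{theorem}[Regret with completion]\label{thm:convex}
Let Assumptions~\ref{as:link} and~\ref{as:real} hold. Let $\Gc$ be a completion of $\Fc$ with $\dBE(\Gc,\Pi,T^{-1/2})\le d$ for some $\Pi\in\{\Pi_\Delta,\Pi_\Gc\}$, and put $J=\lceil\log_2(4H\sqrt T)\rceil$. With suitable $\epsilon,\eta$, Algorithm~\ref{alg} satisfies, for every $r^*\in\Rc$,
\[
\Eb[\Reg(T)]=O\Big((85\,dJ^{3/2})^H\,H\log(HT)\sqrt{\beta T}\Big).
\]
\end{theorem}
Here $\beta$ still refers to $\Fc$. A finite class therefore pays only for $\log|\Fc_h|$, whatever the size of its completion.

\begin{corollary}[Completion does not preserve low BE dimension]
Fix $H$ and let $T\to\infty$. The class $\Fc$ of Theorem~\ref{thm:lower} has BE dimension $O(\log^2T)$. Every completion $\Gc$ of it has $\dBE(\Gc,\Pi,T^{-1/2})\ge T^{1/(2H+4)}/\mathrm{polylog}(T)$ for both $\Pi\in\{\Pi_\Delta,\Pi_\Gc\}$.
\end{corollary}
\begin{proof}
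The construction does not depend on the link, so take the Bradley--Terry--Luce link. Then $\beta$ is logarithmic in $T$. Comparing Theorems~\ref{thm:lower} and~\ref{thm:convex} gives $d^H\ge T^{H/(2H+4)}/\mathrm{polylog}(T)$.
\end{proof}

Under \emph{outcome feedback} the learner runs one policy $\pi_t$ per episode and sees $y_t\in[0,1]$ with mean $r^*(\tau_t)/H$. Its regret is $\sum_t(V_1^*-V_1^{\pi_t})$.
\begin{theorem}[Outcome feedback]\label{thm:outcome}
Let $H\ge2$. Under outcome feedback, Theorem~\ref{thm:lower} holds with the bound $\Omega(T^{H/(H+1)}/L)$. Conversely, if Assumption~\ref{as:real} and the dimension bound of Theorem~\ref{thm:upper} hold, some algorithm has expected regret at most
\[
(2dH)^{O(H)}\log^2(T)\,(\log eN)^{\frac1{H+1}}\,T^{\frac H{H+1}}.
\]
\end{theorem}

\subsection{Key ideas in proving Theorems~\ref{thm:upper} and~\ref{thm:convex}}
Comparisons do not determine the Bellman error at any single step. At a given state, the reward error accumulated earlier in the episode acts as an unknown shift $c$. This is why~\eqref{eq:core} is required for every $c$. The main lemma bounds the number of actions needed to achieve this.

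\begin{lemma}[Small cores]\label{lem:core}
Let $T^{-1/2}\le\epsilon\le1$. For every reference reward and every $(h,s)$, there is an $\epsilon$-core of size at most
\begin{enumerate}
\item[(1)] $21dH/\epsilon$, under the hypotheses of Theorem~\ref{thm:upper};
\item[(2)] $7d\lceil\log_2(4H/\epsilon)\rceil^3$, under the hypotheses of Theorem~\ref{thm:convex}.
\end{enumerate}
\end{lemma}
In case (1), each of about $H/\epsilon$ values of the shift may need its own $d$ actions. In case (2), a shift can be cancelled by mixing with a candidate that is shifted the other way, so only logarithmically many values matter. This is the only place where completion is used.

With cores of size $m$, applying~\eqref{eq:core} at each step bounds the regret of an episode by the prediction error on $m^H$ action sequences. Up to factors $C^H$, $H$ and logarithms, the total regret is $\epsilon T+\sqrt{m^H\beta T}$. The two bounds on $m$ give the two rates. Appendices~\ref{app:core} and~\ref{app:upper} contain the proofs, and Appendix~\ref{app:outcome} treats outcome feedback.

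\section{Conclusion}
Under low BE dimension, online RLHF has minimax regret exponent $(H+1)/(H+2)$, which is the exponent of outcome feedback with one more step of horizon. Assuming low BE dimension for the completed class is a real restriction, and it lowers the exponent to $1/2$. Our upper bounds use known transitions and carry a factor $d^{O(H)}$. We do not know whether this factor can be made polynomial in $d$ and $H$, in particular in Theorem~\ref{thm:convex}.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
{\bf Step I: Constructing the MDPs.} Let $q_0=\lceil T^{1/(H+2)}\rceil$ and choose a prime $q\in(10q_0,20q_0]$. Put
\[
\Theta=[q-1]^H,\quad K=|\Theta|,\quad b=\lceil\log_2q\rceil,\quad\Lambda=Hb,\quad n=10^4\Lambda,\quad W=qn/2,\quad B=9W.
\]
Then $K\le2^\Lambda$ and $\Lambda=O(L)$.

The \emph{tree states} at step $h$ are the words in $[q-1]^{h-1}$, and the initial state is the empty word $\varnothing$. Each step $h\ge2$ also has \emph{side states} $\mathsf z_1,\dots,\mathsf z_{2\Lambda}$. The actions are the letters in $[q-1]$ and $2\Lambda$ side actions. Side action $i$ always leads to $\mathsf z_i$. At a tree state, a letter is appended to the word. At a side state, a letter leads to $\mathsf z_1$. Write $sa$ for the successor of $s$ under $a$, including at step $H$.

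For $\theta\in\Theta$, let $I^\theta(s)=1$ if $s$ is a prefix of $\theta$, and $I^\theta(s)=0$ otherwise. Let $\theta_{<h}$ be the prefix of length $h-1$. Let $\last(s)$ be the last letter of a word $s$, with $\last(\varnothing)=1$.

At each step, label the tree states by strings in $\{0,1\}^n$ so that the Hamming distance $D(s,s')$ between the labels of distinct states satisfies $|D(s,s')-n/2|\le n/120$. Such labels exist: by Hoeffding's inequality, random labels fail with probability at most $4^\Lambda e^{-n/7200}<1$.

Let $w_h=2$ for even $h$ and $w_h=3$ for odd $h$. Let $\chi(\theta)\in\{0,1\}^{2\Lambda}$ list the binary digits of the letters of $\theta$, followed by their complements. Define integer potentials by $\psi_{H+1}^\theta=0$ and, for $h\le H$,
\begin{align*}
\psi_h^\theta(s)&=q\,w_hD(s,\theta_{<h})+\sum_{k=0}^{b-1}\mathrm{bit}_k(\theta_h)\big(2^k\last(s)\bmod q\big)&&\text{at tree states},\\
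\psi_h^\theta(\mathsf z_i)&=B\chi_i(\theta)&&\text{at side states}.
\end{align*}
The sum over $k$ lies in $[0,bq]$, and $bq\le W/20$. Also $3qn/120=W/20$. Hence at tree states
\begin{align}
|\psi_h^\theta(s)-w_hW(1-I^\theta(s))|&\le W/10,\label{eq:size}\\
\psi_h^\theta(s)&\equiv\theta_h\last(s)\pmod q.\label{eq:mod}
\end{align}
All potentials lie in $[0,B]$. Let $\Rc=\{r^\theta:\theta\in\Theta\}$, where
\[
\tilde r_h^\theta(s,a)=\psi_h^\theta(s)-\psi_{h+1}^\theta(sa)+\tfrac12\mathbf 1\{h=H\}I^\theta(sa),\qquad r_h^\theta=\frac12+\frac{\tilde r_h^\theta}{6B}\in[0,1].
\]
With $\rho=1/(12B)$, telescoping gives
\begin{equation}\label{eq:return}
r^\theta(\tau)=\frac H2+\frac{\psi_1^\theta(\varnothing)}{6B}+\rho\,\mathbf 1\{\text{the action sequence of $\tau$ is }\theta\}.
\end{equation}

{\bf Step II: Constructing a complete class.} For $\gamma\in\Theta$ and $0\le k\le H-h$, put
\[
v_h^{\gamma,k}=\psi_h^\gamma+kB+\tfrac12\mathbf 1\{k=0\}I^\gamma.
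\]
Let $\widetilde\Fc_H=\{\tilde r_H^\alpha:\alpha\in\Theta\}$. For $h<H$, let $\widetilde\Fc_h$ consist of the functions
\[
\tilde f(s,a)=\tilde r_h^\alpha(s,a)+v_{h+1}^{\gamma,k}(sa),\qquad\alpha,\gamma\in\Theta,\quad0\le k<H-h.
\]
These functions are bounded in absolute value by $3B(H-h+1)$. So the class $\Fc_h=(H-h+1)/2+\widetilde\Fc_h/(6B)$ has the required range, and $|\Fc_h|\le HK^2$.

We claim that $\max_a\tilde f(\cdot,a)$ is one of the functions $v_h^{\cdot,\cdot}$ for each $\tilde f\in\widetilde\Fc_h$. Note that $\max_aI^\alpha(sa)=I^\alpha(s)$. At step $H$ the maximum is therefore $v_H^{\alpha,0}$. For $h<H$,
\[
\tilde f(s,a)=\psi_h^\alpha(s)+kB+\Big[\psi_{h+1}^\gamma-\psi_{h+1}^\alpha+\tfrac12\mathbf 1\{k=0\}I^\gamma\Big](sa).
\]
If $\alpha=\gamma$, the maximum is $v_h^{\alpha,k}$. Suppose $\alpha\ne\gamma$. The bracket is at most $3.1W+1/2<B$ at tree states and at most $B$ at side states. It equals $B$ at any $\mathsf z_i$ with $\chi_i(\gamma)=1$ and $\chi_i(\alpha)=0$, and such an $i$ exists. The maximum is then $v_h^{\alpha,k+1}$. This proves the claim.

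The claim gives Assumption~\ref{as:comp}. Assumption~\ref{as:real} follows by backward induction from $Q^r_{H+1}=0$. This proves (1).

{\bf Step III: Bounding the BE dimension.} Transitions are deterministic, so $\Pi_\Fc\subseteq\Pi_\Delta$ and it suffices to consider point masses. Fix $\theta$ and $h$. After multiplication by $6B$, each Bellman residual for $r^\theta$ has the form $g=\ell+e$. For $h<H$,
\begin{align*}
\ell(s,a)&=[\psi_h^\alpha-\psi_h^\theta](s)+[\psi_{h+1}^\theta-\psi_{h+1}^\alpha+\psi_{h+1}^\gamma-\psi_{h+1}^{\gamma'}](sa)+(k-k')B,\\
e(s,a)&=\tfrac12\big[\mathbf 1\{k=0\}I^\gamma-\mathbf 1\{k'=0\}I^{\gamma'}\big](sa).
\end{align*}
For $h=H$, we have $\ell(s,a)=[\psi_H^\alpha-\psi_H^\theta](s)$ and $e(s,a)=\frac12[I^\alpha-I^\theta](sa)$. In both cases $\ell$ is integer valued and $e\in\{0,\pm\frac12\}$. Therefore
\begin{equation}\label{eq:compare}
|\ell|\le2|g|\ \text{ everywhere},\qquad|\ell|\ge\tfrac23|g|\ \text{ wherever }\ell\ne0.
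\end{equation}

\begin{lemma}\label{lem:exposed}
If $\ell(s,a)=0$ and $e(s,a)\ne0$, then $s=\theta_{<h}$, the action $a$ is a letter, and $\ell(s,a')\ne0$ for every letter $a'\ne a$.
\end{lemma}
\begin{proof}
Since $e(s,a)\ne0$, the successor $sa$ is a word. So $s$ is a tree state and $a$ is a letter. We first show that
\begin{equation}\label{eq:split}
I^\alpha(s)=I^\theta(s)\quad\text{and}\quad I^\alpha(sa)\ne I^\theta(sa).
\end{equation}
For $h=H$, this follows from~\eqref{eq:size} and $e(s,a)\ne0$.

Let $h<H$. Potentials are nonnegative, so by~\eqref{eq:size} they contribute at most $(w_h+2w_{h+1}+0.3)W<B$ to $|\ell(s,a)|$. Hence $k=k'$. Then $e(s,a)\ne0$ forces $k=k'=0$ and $I^\gamma(sa)\ne I^{\gamma'}(sa)$. By~\eqref{eq:size}, the integer
\[
w_h[I^\theta-I^\alpha](s)+w_{h+1}[I^\alpha-I^\theta+I^{\gamma'}-I^\gamma](sa)
\]
is within $0.6$ of $\ell(s,a)/W=0$, so it is zero. As $\{w_h,w_{h+1}\}=\{2,3\}$, reducing modulo $w_{h+1}$ shows that the first bracket vanishes. Then so does the second, which gives~\eqref{eq:split}.

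By~\eqref{eq:split}, exactly one of $\alpha,\theta$ extends $sa$, and hence both extend $s$. Thus $s=\theta_{<h}$ and $\alpha_h\ne\theta_h$. By~\eqref{eq:mod}, there is an integer $u$ such that, for all letters $a'$,
\[
\ell(s,a')\equiv(\alpha_h-\theta_h)\last(s)+u\,a'\pmod q.
\]
The constant term is nonzero modulo the prime $q$, so there is at most one root.
\end{proof}

Take points $x_j=(s_j,a_j)$ and residuals $g_j=\ell_j+e_j$ that satisfy~\eqref{eq:eluder} at some scale $\epsilon'>0$. All values lie in $\frac12\mathbb Z$, so we may assume $\epsilon'\ge1/4$. Call $j$ \emph{exceptional} if $\ell_j(x_j)=0$.

There is at most one exceptional index. Indeed, let $i<j$ both be exceptional. Then $\epsilon'<|g_j(x_j)|=1/2$, so $g_j(x_i)=0$. Hence $x_i\ne x_j$, and $\ell_j(x_i)=0$ by~\eqref{eq:compare}. By Lemma~\ref{lem:exposed}, both points consist of the state $\theta_{<h}$ and a letter. This contradicts the last assertion of that lemma for $\ell_j$.

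For the remaining indices we use linearity. The distance $D(s,\theta_{<h})$ is affine in the label of $s$. So every potential is linear in the following $O(\Lambda)$ features, each set to zero where it is undefined: the indicator of tree states, the label bits, the $b$ residues $2^k\last(s)\bmod q$, and the indicators of the side states. Using the features of $s$, those of $sa$, and a constant, we can write
\[
\ell_j(x)=\langle u_j,\phi(x)\rangle\ \text{ in dimension }p=O(\Lambda),\qquad\|u_j\|,\|\phi(x)\|\le R=(q\Lambda)^{O(1)}.
\]
Renumber the non-exceptional indices as $1,\dots,M$, and put $\Sigma_j=(\epsilon'/R)^2I+\sum_{i<j}\phi(x_i)\phi(x_i)^\top$. By~\eqref{eq:compare}, we have $u_j^\top\Sigma_ju_j\le5\epsilon'^2$ and $|\langle u_j,\phi(x_j)\rangle|>2\epsilon'/3$. Cauchy--Schwarz gives $\phi(x_j)^\top\Sigma_j^{-1}\phi(x_j)\ge4/45$. Therefore
\[
(49/45)^M\le\det\Sigma_{M+1}/\det\Sigma_1\le(1+16MR^4)^p.
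\]
So $M=O(\Lambda\log(q\Lambda))=O(L^2)$, which proves (2).

{\bf Step IV: Bounding the regret.} Let $N_\theta$ count the episodes in which at least one trajectory has action sequence $\theta$. Then $\sum_\theta N_\theta\le2T$. Let $\Pb_\theta$ be the law of the interaction under $r^\theta$, and let $\Pb_0$ be its law when all $y_t$ are fair coins.

By~\eqref{eq:return}, under $\Pb_\theta$ the coin is fair except in episodes counted by $N_\theta$, where its bias is at most $\rho$. Since $-\frac12\log(1-4\rho^2)\le4\rho^2$, the chain rule gives $\mathrm{KL}(\Pb_0\|\Pb_\theta)\le4\rho^2\Eb_0N_\theta$. By Pinsker's inequality,
\[
\Eb_\theta N_\theta\le\Eb_0N_\theta+T\rho\sqrt{2\Eb_0N_\theta}.
\]
Average over $\theta$, and use $K\ge10q_0^H$, $\rho\le1/(8q_0)$ and $T\le q_0^{H+2}$:
\[
\frac1K\sum_\theta\Eb_\theta N_\theta\le\frac{2T}K+2T\rho\sqrt{T/K}\le\frac T2.
\]
The expected regret under $r^\theta$ is at least $2\rho(T-\Eb_\theta N_\theta)$. The Bayesian regret is thus at least $\rho T=\Omega(T/(q\Lambda))$, which proves (3).\qed

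\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
{\bf Step I: Restricting to one state.} Fix $(h,s)$ in the planning MDP and drop it from the notation. For each $r\in\Rc$, consider the functions of the action
\begin{equation}\label{eq:local}
\lambda Q^{r'}+(1-\lambda)Q^{r''}-Q^r,\qquad r',r''\in\Rc,
\end{equation}
where $\lambda=1$ in case (1) and $\lambda\in[0,1]$ in case (2). We claim that this class has dimension at most $d$ at scale $T^{-1/2}$, with respect to point masses on actions.

In the original MDP, $Q_h^r=\Tc_h^rQ_{h+1}^r$ and the function class is a product. So these functions are Bellman residuals of $\Fc$ in case (1), and of $\Gc$ in case (2). This proves the claim for $\Pi_\Delta$.

In the other planning MDP, the greedy rules of $Q^r$ are available actions for every $r\in\Rc$. Its optimal action value at $(\pi_{1:h-1},\pi_h)$ is therefore $\Eb_{\pi_{1:h}}Q_h^r(s_h,a_h)$. This is an expectation under a member of $\Pi_\Fc\subseteq\Pi_\Gc$, so the claim holds there too. In particular, the two MDPs have the same optimal value for each $r\in\Rc$.

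{\bf Step II: Selecting actions greedily.} Start with an action $a_0$ of zero gap. While some pair $(r_j,c_j)$ violates~\eqref{eq:core} for $S=\{a_0,\dots,a_{j-1}\}$, add a maximizer $a_j$ of $Q^{r_j}$. We bound the length of any finite run. Put
\[
e_j=Q^{r_j}-\bar Q-c_j,\qquad\xi_j=V^{r_j}-\bar V-c_j,\qquad\Gamma_j=e_j(a_j)=\xi_j+\gap(a_j).
\]
The violation says that
\begin{equation}\label{eq:violate}
|\xi_j|>C\epsilon+C|e_j(a_i)|-\gap(a_i)\qquad(0\le i<j).
\end{equation}
We also have $0\le\xi_j-e_j(a_0)\le H$. Together with~\eqref{eq:violate} for $i=0$, this gives first $\xi_j>0$, and then $C\epsilon<\xi_j\le2H$ and $|e_j(a_0)|\le H$. Hence
\[
C\epsilon<\Gamma_j\le3H,\qquad|c_j|\le2H,\qquad C|e_j(a_i)|\le\Gamma_i+\Gamma_j\quad(1\le i<j).
\]
For $\omega\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$, let \emph{level $\omega$} be the set of $j\ge1$ with $C\omega<\Gamma_j\le2C\omega$. Only levels with $\omega\le H$ are nonempty. For $i<j$ in level $\omega$,
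\begin{equation}\label{eq:level}
|e_j(a_i)|\le4\omega,\qquad\text{whereas}\qquad e_i(a_i)>C\omega.
\end{equation}

{\bf Step III: Cancelling the shifts.} Fix a level $\omega$. All indices below belong to it. Say that $j$ is \emph{matched} to $n>j$ if there are a helper index $k\ge n$ and $\lambda\in[\frac12,1]$ with
\[
|\lambda c_j+(1-\lambda)c_k-c_n|\le\omega.
\]
In case (1) we allow only $\lambda=1$.

\emph{At most $d$ indices are matched to any $n$.} Suppose that $d+1$ are. For each of them, with its own $k$ and $\lambda$, let
\[
g_j=\lambda Q^{r_j}+(1-\lambda)Q^{r_k}-Q^{r_n}.
\]
This function is within $\omega$ of $\lambda e_j+(1-\lambda)e_k-e_n$. By~\eqref{eq:level}, $|g_j(a_i)|\le9\omega$ for $i<j$, while
\[
g_j(a_j)>(C/2-7)\omega\ge9\sqrt d\,\omega.
\]
Thus~\eqref{eq:eluder} holds with length $d+1$ and scale $9\sqrt d\,\omega\ge T^{-1/2}$, for the class~\eqref{eq:local} with $r=r_n$. This contradicts Step I.

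{\bf Step IV: Counting.} In case (1), cover $[-2H,2H]$ by at most $5H/\omega$ intervals of length $\omega$. Among the indices whose shifts lie in one interval, all others are matched to the last. So level $\omega$ has at most $5(d+1)H/\omega$ indices. Summing over levels and adding $a_0$ gives at most $1+20dH/\epsilon\le21dH/\epsilon$ actions.

In case (2), put $J=\lceil\log_2(4H/\epsilon)\rceil\ge2$. The \emph{shells} around a number $c$ are the $2J$ intervals $c\pm(2^i\omega,2^{i+1}\omega]$ with $0\le i<J$. We use the following observation.
\begin{quote}
Let $j<n\le k$. If $c_j$ and $c_n$ lie in the same shell around $c_k$, and $|c_n-c_k|\le|c_j-c_k|$, then $j$ is matched to $n$.
\end{quote}
Indeed, take $\lambda=(c_n-c_k)/(c_j-c_k)\in[\frac12,1]$.

Let $k_1$ be the last index of the level. At most $d+1$ indices have shifts within $\omega$ of $c_{k_1}$. The others lie in the $2J$ shells around $c_{k_1}$. Consider a nonempty shell, which by symmetry we take to be on the right of $c_{k_1}$, and let $k_2$ be its last index. Every other $j$ in this shell with $c_j\ge c_{k_2}-\omega$ is matched to $k_2$, either with $\lambda=1$ or with helper $k_1$. This accounts for at most $d+1$ indices, including $k_2$.

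Divide the remaining indices of this shell among the $J$ left shells around $c_{k_2}$. Let $n$ be the last index of one part, so that $n<k_2<k_1$. Every other $j$ in the part is matched to $n$: use helper $k_1$ if $c_j\ge c_n$, and helper $k_2$ if $c_j<c_n$. Each part therefore has at most $d+1$ indices.

There are at most $J$ nonempty levels. The number of actions is thus at most
\[
1+J(d+1)\big(1+2J(1+J)\big)\le7dJ^3.
\]
This completes the proof.\qed

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:convex}}\label{app:upper}
Let $m$ bound the size of every core.

{\bf Step I: Bounding the regret of one episode.} Write $r=r^*$, $\bar r=\bar r^t$ and $p=p_t$. We show that
\begin{equation}\label{eq:episode}
V_1^r-\Eb_p\,r(\tau)\le2C^H\epsilon+\eta\big(1+H\log(1+H/\eta)\big)+\frac{C^{2H}m^H}{4\eta}\Var_p[r(\tau)-\bar r(\tau)].
\end{equation}
It suffices to work in the planning MDP. The left side is the same there. The variance is no larger, because the returns of the planning MDP are conditional expectations of the actual returns.

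Let $c_0=\Eb_p[r(\tau)-\bar r(\tau)]$. Along a trajectory, define
\[
X_h=\sum_{k<h}(r_k-\bar r_k)(s_k,a_k)+(V_h^r-\bar V_h)(s_h)-c_0,\qquad G=\sum_{h=1}^H\gap_h(s_h,a_h).
\]
Put $Z=X_{H+1}=r(\tau)-\bar r(\tau)-c_0$. Given the history up to $s_h$, apply~\eqref{eq:core} with $c=c_0-\sum_{k<h}(r_k-\bar r_k)(s_k,a_k)$. By the Bellman equations,
\[
Q_h^r(s_h,a)-\bar Q_h(s_h,a)-c=\Eb[X_{h+1}\mid\text{history},a_h=a].
\]
Let $\sigma$ be the history-dependent policy that takes the core action attaining the maximum in~\eqref{eq:core}. It is used only in the analysis. By Jensen's inequality,
\[
\Eb_\sigma|X_h|\le C\epsilon+C\,\Eb_\sigma|X_{h+1}|-\Eb_\sigma\gap_h(s_h,a_h).
\]
Multiply by $C^{h-1}$ and sum over $h$. Since the gaps are nonnegative,
\[
|X_1|\le2C^H\epsilon+\Eb_\sigma\big[C^H|Z|-G\big]\le2C^H\epsilon+\eta+\frac{C^{2H}}4\Eb_\sigma\frac{Z^2}{\eta+G}.
\]
The last step uses $C^H|Z|\le(\eta+G)+C^{2H}Z^2/(4(\eta+G))$.

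A trajectory $\tau$ of $\sigma$ uses only core actions. With probability at least $\eta/(\eta+G(\tau))$, the threshold $U$ is at least as large as all of its gaps. Hence
\[
\Pb_p(\tau)\ge\frac{\eta}{\eta+G(\tau)}\,m^{-H}\,\Pb_\sigma(\tau),\qquad\text{so}\qquad\Eb_\sigma\frac{Z^2}{\eta+G}\le\frac{m^H}\eta\,\Eb_pZ^2.
\]
Finally, telescoping gives $\bar V_1-\Eb_p\bar r(\tau)=\Eb_pG$. Therefore
\begin{equation}\label{eq:identity}
V_1^r-\Eb_pr(\tau)=X_1+\Eb_pG-\Eb_pZ.
\end{equation}
Here $\Eb_pZ=0$ and $\Eb_pG\le H\,\Eb U=H\eta\log(1+H/\eta)$. This proves~\eqref{eq:episode}.

{\bf Step II: Bounding the prediction error.} On $[-H,H]$, the function $l(z)=\int_0^z(\Phi(u)-y_t)\,du$ satisfies $|l'|\le1$ and $l''\ge1/\kappa$. So $e^{-l/\kappa}$ is concave, and we can use the standard argument for exponential weights~\cite{CBL}. Since $z_t$ is linear in the reward, Jensen's inequality shows that episode $t$ multiplies the total weight by at most $e^{-\Lc_t(\bar r^t)/\kappa}$. Consequently, for each $r'\in\Rc_0$,
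\[
\sum_t\Lc_t(\bar r^t)\le\sum_t\Lc_t(r')+\kappa H\log N.
\]
Choose $r'$ in the same brackets as $r^*$. Since $r_h=Q_h^r-P_hV_{h+1}^r$, we have $\|r_h'-r_h^*\|_\infty\le1/(2HT)$. Hence $|\Lc_t(r')-\Lc_t(r^*)|\le1/T$.

Given the past and the two trajectories, the mean of $\Lc_t(\bar r^t)-\Lc_t(r^*)$ is
\[
\int_{z_t(r^*)}^{z_t(\bar r^t)}\big(\Phi(u)-\Phi(z_t(r^*))\big)du\ge\frac{(z_t(\bar r^t)-z_t(r^*))^2}{2\kappa}.
\]
Given the past, the two trajectories are independent and identically distributed. So the square has conditional mean $2\Var_{p_t}[r^*(\tau)-\bar r^t(\tau)]$. We conclude that
\begin{equation}\label{eq:est}
\Eb\sum_t\Var_{p_t}[r^*(\tau)-\bar r^t(\tau)]\le\kappa^2H\log N+\kappa\le\beta.
\end{equation}

{\bf Step III: Choosing the parameters.} Take $\eta=C^H\sqrt{m^H\beta/T}$, which is at least $T^{-1/2}$. Sum~\eqref{eq:episode} over both policies and all episodes, and apply~\eqref{eq:est}:
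\[
\Eb[\Reg(T)]=O\Big(C^H\epsilon T+C^HH\log(HT)\sqrt{m^H\beta T}\Big).
\]

For Theorem~\ref{thm:upper}, take $\epsilon=((21dH)^H\beta/T)^{1/(H+2)}$. Then $T^{-1/2}\le\epsilon\le21dH(\beta/T)^{1/(H+2)}$. If $\epsilon>1$, the theorem follows from $\Reg(T)\le2HT$. Otherwise Lemma~\ref{lem:core}(1) allows $m=21dH/\epsilon$. Then $\sqrt{m^H\beta T}=\epsilon T$, which gives the stated bound.

For Theorem~\ref{thm:convex}, take $\epsilon=T^{-1/2}$. Lemma~\ref{lem:core}(2) allows $m=7dJ^3$, and $C\sqrt m\le85\,dJ^{3/2}$.\qed

\section{Proof of Theorem~\ref{thm:outcome}}\label{app:outcome}
{\bf Lower bound.} Take the instance of Appendix~\ref{app:lower} with horizon $H-1$. Prepend a step with a single state, in which every action leads to $\varnothing$ and has reward $r_0^\theta=\frac12-\psi_1^\theta(\varnothing)/(6B)$.

For the new step, use the class of constants $r_0^\alpha+\max_af(\varnothing,a)$, where $\alpha\in\Theta$ and $f$ belongs to the former first class. It has at most $HK^3$ members, and it preserves realizability and completeness. Its Bellman residuals are constant functions, so their dimension is at most one.

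By~\eqref{eq:return}, a Bernoulli outcome now has mean $\frac12+\rho/H$ on the path $\theta$ and mean $\frac12$ elsewhere. Step IV of Appendix~\ref{app:lower}, with one trajectory per episode, gives Bayesian regret at least $\rho T/2=\Omega(T^{H/(H+1)}/L)$.

{\bf Upper bound.} Run Algorithm~\ref{alg} with one trajectory per episode, taking $z_t(r)=r(\tau_t)$, $\Phi(u)=u/H$ on $[0,H]$, and $\kappa=H$. Step II of Appendix~\ref{app:upper} gives
\[
\Eb\sum_t\Eb_{p_t}(r^*(\tau)-\bar r^t(\tau))^2\le2\beta,\qquad\beta=H^3\log(eN).
\]

In Step I of that appendix, take $c_0=0$. At the initial state we then need~\eqref{eq:core} only for $c=0$, and we define the core there accordingly. All shifts in Appendix~\ref{app:core} are zero at that state, so each level has at most $d+1$ indices. The initial core thus has at most $3dJ$ actions, where $J=\lceil\log_2(4H/\epsilon)\rceil$. The factor $m^H$ is replaced by
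\[
M=3dJ(21dH/\epsilon)^{H-1}.
\]
The last term of~\eqref{eq:identity} is at most $\eta+\Eb_pZ^2/(4\eta)$ in absolute value, which changes only constants. With $\eta=C^H\sqrt{M\beta/T}$, the expected regret is
\[
O\big(C^H\epsilon T+C^HH\log(HT)\sqrt{M\beta T}\big).
\]
Take $\epsilon=(\beta/T)^{1/(H+1)}\ge T^{-1/2}$. If $\epsilon>1$, the claim follows from the trivial bound $HT$. Otherwise $\sqrt{M\beta T}=\sqrt{3dJ}\,(21dH)^{(H-1)/2}\epsilon T$, which gives the claim.\qed

\end{document}
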